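# Minimax estimation of Schrödinger bridges at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a Schrödinger bridge, viewed as a law on paths, can be learned from $n$ samples. An Ornstein–Uhlenbeck or Wiener reference process enters the problem through a single noise level $\varepsilon$. For $s$-smooth densities bounded away from zero on bounded connected Lipschitz domains in $\mathbb R^d$, $d\ge3$, the minimax Kullback–Leibler (KL) risk is of order $n^{-2s/(2s+d)}+\varepsilon^{-1}n^{-(2s+2)/(2s+d)}$, uniformly in $\varepsilon>0$. We assume no convexity, no mixing and no regularity of the transport. In the zero-noise limit, we obtain the minimax $L_1$-rate $n^{-(s+1)/(2s+d)}$ for Brenier maps between such densities, although these maps can be discontinuous. For targets on $\mathbb R^d$ lying between two Gaussian envelopes, the risk has a third term. Its exponent depends on the ratio of the envelopes, and it appears when $\varepsilon$ falls below the order $(\log n)^{-1/2}$.

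## 1 Introduction

Generative models based on the Schrödinger bridge problem turn a source distribution $\mu$ into a target density $\rho$ by changing a reference diffusion as little as possible in relative entropy. Following Puchkin et al. (2025), we use the Ornstein–Uhlenbeck reference
$$
\mathrm dX_t^0=-bX_t^0\,\mathrm dt+\mathrm dW_t,\qquad 0\le t\le T. \tag{1}
$$
We allow $b=0$, which gives the Wiener process. A general mean level and diffusion matrix reduce to (1) by an affine change of variables.

Let $\mathsf q_t$ be the transition density of (1) and $\mathcal T_t$ its semigroup. A log-potential $\varphi:\mathbb R^d\to[-\infty,\infty)$ with $0<\mathcal T_T[e^\varphi]<\infty$ defines a controlled process, started from $\mu$, with the additional drift $\nabla\log\mathcal T_{T-t}[e^\varphi]$. Its endpoints have the joint law
$$
\pi^\varphi(\mathrm dx,\mathrm dy)=\frac{\mathsf q_T(y\,|\,x)\,e^{\varphi(y)}}{\mathcal T_T[e^\varphi](x)}\,\mu(\mathrm dx)\,\mathrm dy .
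$$
The bridge is the member of this family with terminal density $\rho$, and $\pi$ denotes its endpoint coupling. We study the loss $\mathsf{KL}(\pi,\pi^\varphi)$. It equals the KL-divergence between the two path measures and, by Girsanov's theorem, half of the integrated squared error of the drift.

The only factor of $\mathsf q_T(y\,|\,x)$ that involves both variables is $e^{\langle x,y\rangle/\varepsilon}$, where
$$
\varepsilon=\sinh(bT)/b\qquad(\varepsilon=T\ \text{ if } b=0).
$$
For large $\varepsilon$ the reference forgets its starting point. As $\varepsilon\to0$, the bridge becomes optimal transport.

For smooth log-densities with Gaussian envelopes, Puchkin et al. (2025) showed that an empirical risk minimizer recovers the *terminal density* with KL error $\widetilde{\mathcal O}(n^{-2s/(2s+d)})$, for a fixed reference process. This leaves open how well the bridge itself can be learned, and how much the memory of the reference costs. We answer both questions.

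**Contribution.**

- On bounded Lipschitz domains, with both marginals unknown, we find the minimax risk up to constants independent of $n$ and $\varepsilon$ (Theorem 1). The whole bridge can be learned at the density estimation rate exactly when $\varepsilon\gtrsim n^{-2/(2s+d)}$.
- The same theorem gives the minimax $L_1$-rate for optimal transport maps between smooth densities. The exponent is the one known for smooth maps with strongly convex potentials, but we assume nothing about the map.
- For the Gaussian-envelope class of Puchkin et al. (2025) and an arbitrary compactly supported source, we show that their rate is attainable for the whole path measure, for every fixed reference (Theorem 2). This is unstable: already at $\varepsilon=1/\log n$ the minimax risk can be polynomially larger (Theorem 3).

**Paper structure.** Sections 2 and 3 cover earlier work and notation. Section 4 states the results, and Sections 5–7 prove them. Four comparison lemmata are proved in the appendix.

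## 2 Related work

**Statistical guarantees for Schrödinger bridges.** Korotin et al. (2024) bound the excess KL-risk between couplings by $\mathcal O(n^{-1/2})$ over a parametric class. Puchkin et al. (2026) obtain fast rates under the mixing condition $bT\gtrsim\log\log n$. Patarusau et al. (2026) use a similar condition for the terminal marginal in a subspace model. Pooladian and Niles-Weed (2025) control the path measure before the terminal time.

For the static problem without smoothness, Rigollet and Stromme (2025) and González-Sanz et al. (2026) give finite-sample bounds. Leung et al. (2026) find minimax rates in $(n,\varepsilon)$ for the cost and the coupling density. None of these works determines the minimax risk of the full path measure.

**Estimation of transport maps.** The exponent $(s+1)/(2s+d)$ was found by Hütter and Rigollet (2021) for $(s+1)$-smooth maps. Manole et al. (2024) attain it with plug-in estimators. These results use the stronger $L_2$-loss and require a smooth, strongly convex Brenier potential. On non-convex domains that condition can fail even for uniform densities (Caffarelli, 1992). To our knowledge, this exponent was not known to be attainable without such regularity.

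**Stability.** Chiarini et al. (2024) bound the KL-divergence between two bridges by that between their targets plus $\Lambda W_2^2/(2\varepsilon)$. Here $\Lambda$ is a uniform semiconcavity constant, which may be of order $1/\varepsilon$ in our setting. General stability bounds for Brenier maps lose a power (Delalande and Mérigot, 2023), and for arbitrary targets the optimal exponent in $W_2$ is $1/3$ (OpenAI, 2026).

We use only the fact that the Hessian of a Lipschitz convex function is bounded in $L_1$. For $\varepsilon=0$, this way of controlling transport maps appears in Li and Nochetto (2021), Carlier et al. (2025) and Mérigot (2026). Our Lemma 1 is an entropic counterpart of those estimates. The multiscale treatment of the density error follows the idea of Niles-Weed and Berthet (2022), who also showed that regions of low density slow down Wasserstein estimation.

## 3 Notation

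Throughout, $n$ is sufficiently large, $L=\log n$, and $h=n^{-1/(2s+d)}$, so that $1/(nh^d)=h^{2s}$. The signs $\lesssim$ and $\asymp$ hide constants depending only on $d$ and the parameters in the assumptions below. They never depend on $n$ or $\varepsilon$. The signs $\lessapprox$ and $\gtrapprox$ also hide a fixed power of $L$.

We write $\mathsf J(p,q)=\mathsf{KL}(p,q)+\mathsf{KL}(q,p)$ for the Jeffreys divergence and $W_1$ for the Wasserstein distance. The Lebesgue average of $u$ over a set $E$ is $u_E$, and $\rho(E)=\int_E\rho$. Cubes are axis-parallel.

An *exponential kernel* is a family of probability measures
$$
K_y(\mathrm dx)=e^{(\langle x,y\rangle-\psi(y))/\varepsilon}\,m(\mathrm dx),\qquad y\in\mathbb R^d,
$$
where $m$ is a finite measure on the ball $\{\|x\|\le R\}$. Its potential $\psi$ is smooth, convex and $R$-Lipschitz. The mean of $K_y$ is $\nabla\psi(y)$ and its covariance is $\varepsilon\nabla^2\psi(y)$. Integrating along coordinate lines gives
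$$
\int_Q\Delta\psi\le 2dR\,\ell^{d-1}\quad\text{for every cube $Q$ of side $\ell$.} \tag{2}
$$
For two exponential kernels $K,\widehat K$ and a density $\rho$, we put
$$
u=\psi-\widehat\psi,\qquad G(y)=\varepsilon\,\mathsf{KL}(K_y,\widehat K_y),\qquad D=\int G\rho .
$$

We use the standard description of the bridge (Nutz, 2021, Theorem 4.2). The coupling $\pi$ is the unique maximizer of $\mathbb E\langle X,Y\rangle-\varepsilon I(X;Y)$ among couplings of $\mu$ and $\rho$, where $I$ is the mutual information. It has the form
$$
\pi(\mathrm dx,\mathrm dy)=e^{(\langle x,y\rangle-\chi(x)-\psi(y))/\varepsilon}\,\mu(\mathrm dx)\,\rho(y)\,\mathrm dy \tag{3}
$$
with integrable $\chi$ and $\psi$. When $\mu$ is supported in the ball, the conditional laws of $X$ given $Y$ under $\pi$ and under any $\pi^\varphi$ are exponential kernels. For this pair, the chain rule gives
$$
D\le\varepsilon\,\mathsf{KL}(\pi,\pi^\varphi). \tag{4}
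$$
If the terminal marginals are supported in the ball, the same holds with $x$ and $y$ interchanged.

## 4 Main results

### 4.1 Assumptions

**Assumption 1.** The source $\mu$ is a probability measure on $\{\|x\|\le R\}$.

**Assumption 2.** The sets $\Omega_0,\Omega_1\subset\{\|x\|\le R\}$ are known connected Lipschitz domains with volumes in $(1/A,A)$. We have $\mu\in\mathcal Q(\Omega_0)$ and $\rho\in\mathcal Q(\Omega_1)$. Here $\mathcal Q(\Omega)$ consists of the densities on $\Omega$ that are at least $1/A$ and extend to functions on $\mathbb R^d$ whose Hölder norm of order $s>0$ is at most $A$.

**Assumption 3.** The target belongs to the class $\mathcal P$ of densities on $\mathbb R^d$ with
$$
-a_-\|y\|^2-A\le\log\rho(y)\le-a_+\|y\|^2+A,\qquad
\max_{1\le|\alpha|\le s}|\partial^\alpha\log\rho(y)|\le A(1+\|y\|)^\beta .
$$
Here $s\in\mathbb N$, $\beta\ge1$ and $a_-\ge a_+>0$. We put $\kappa=a_-/a_+$.

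Assumption 3 covers the envelope and smoothness conditions of Puchkin et al. (2025). We drop their requirement that the target have lighter tails than the reference noise.

### 4.2 Exact rates on bounded domains

**Theorem 1.** *Let $d\ge3$, let Assumption 2 hold, and suppose that $n$ i.i.d. samples from each marginal are observed. Then, uniformly in $\varepsilon>0$,*
$$
\inf_{\widehat\varphi}\ \sup_{\mu,\rho}\ \mathbb E\,\mathsf{KL}(\pi,\pi^{\widehat\varphi})\asymp n^{-\frac{2s}{2s+d}}+\frac1\varepsilon\,n^{-\frac{2s+2}{2s+d}}. \tag{5}
$$
*If $\mathsf M$ is the Brenier map from $\mu$ to $\rho$, then*
$$
\inf_{\widehat{\mathsf M}}\ \sup_{\mu,\rho}\ \mathbb E\,\|\widehat{\mathsf M}-\mathsf M\|_{L_1(\mu)}\asymp n^{-\frac{s+1}{2s+d}}. \tag{6}
$$
*Both rates are attained by plugging in piecewise polynomial density estimates that do not depend on $\varepsilon$. The lower bounds hold for each fixed and known $\mu\in\mathcal Q(\Omega_0)$. The upper bound in (5) also holds for any known source satisfying Assumption 1.*

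The first term in (5) is the cost of learning the target, and the second is the cost of the memory of the reference. The second term is dominated by the first for every fixed $b\ge0$ and $T>0$. Ergodicity of the reference is therefore not needed for the optimal rate.

### 4.3 Rates for sub-quadratic log-densities

In this subsection the source is known, and we observe $n$ i.i.d. samples from $\rho$.

**Theorem 2.** *Let $d\ge2$ and let Assumptions 1 and 3 hold. There is an estimate $\widehat\rho\in\mathcal P$, depending on neither $\mu$ nor $\varepsilon$, such that the bridge $\widehat\pi$ from $\mu$ to $\widehat\rho$ satisfies*
$$
\mathbb E\,\mathsf{KL}(\pi,\widehat\pi)\lessapprox n^{-\frac{2s}{2s+d}}+\frac1\varepsilon\Big(n^{-\frac{2s+2}{2s+d}}+n^{-\frac{\kappa}{2\kappa-1}}\Big).
$$
*Moreover, there is a constant $C$ such that $\mathbb E\,\mathsf{KL}(\pi,\widehat\pi)\lessapprox n^{-2s/(2s+d)}$ whenever $\varepsilon\sqrt{\log n}\ge C$.*

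**Theorem 3.** *Let $d\ge2$, $\beta\ge s+2$, and let $A$ be large enough. There is a constant $C$ such that, for all $\varepsilon>0$,*
$$
\sup_\mu\ \inf_{\widehat\varphi}\ \sup_{\rho\in\mathcal P}\ \mathbb E\,\mathsf{KL}(\pi,\pi^{\widehat\varphi})\gtrapprox n^{-\frac{2s}{2s+d}}+\frac1\varepsilon\Big(n^{-\frac{2s+2}{2s+d}}+n^{-\frac{\kappa}{2\kappa-1}-C\varepsilon\sqrt{\log n}}\Big),
$$
*where $\mu$ ranges over the sources satisfying Assumption 1.*

The bounds match up to logarithms when $\varepsilon\sqrt{\log n}$ exceeds a large constant and when $\varepsilon\le(\log n)^{-3/2}$. They match up to $n^{o(1)}$ whenever $\varepsilon\sqrt{\log n}\to0$. For example, let $d=2$, $s=4$ and $\kappa=2$. The minimax risk is $n^{-4/5+o(1)}$ for fixed $\varepsilon$, but $n^{-2/3+o(1)}$ for $\varepsilon=1/\log n$.

We do not determine the exponent inside the window $\varepsilon\asymp(\log n)^{-1/2}$. The first two terms of Theorem 3 are attained with a uniform source, while the third uses a source depending on $n$ and $\varepsilon$. The estimate in Theorem 2 is defined by a feasibility problem whose computational cost we do not study.

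### 4.4 Comparison of two bridges

The proofs rest on four deterministic facts. In the first three, $K$ and $\widehat K$ are arbitrary exponential kernels.

**Lemma 1.** *If $E$ is a measurable subset of a cube of side $\ell$, then*
$$
\int_E\|\nabla u\|\le\int_EW_1(K_y,\widehat K_y)\,\mathrm dy\lesssim\Big(\ell^{d-1}\int_EG\Big)^{1/2}.
$$

**Lemma 2.** *Let $Q$ and $B$ be sets of volume $\gtrsim\ell^d$ inside a ball $B^*$ of radius $\lesssim\ell$. Suppose that all segments from $Q$ to $B$ lie in $\Omega$. Then, for every integer $k\ge1$,*
$$
\int_Q|u-u_B|\lesssim k\int_{\Omega\cap B^*}G+\frac{\ell^2}{k}\int_{B^*}\Delta\psi .
$$

Only the Hessian of $\psi$ appears in Lemma 2. In our application $\psi$ is non-random, which is why Theorem 1 has no logarithmic factors.

**Lemma 3.** *If the measures $m$ and $\widehat m$ are equivalent, then for all $y,z$*
$$
(u(y)-u(z))^2\le\big(8\varepsilon+4R\|y-z\|\big)\,e^{2R\|y-z\|/\varepsilon}\,\big(G(y)+G(z)\big).
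$$

**Lemma 4.** *Let $\pi$ and $\widehat\pi$ be the bridges for $(\mu,\rho)$ and $(\widehat\mu,\widehat\rho)$. If the terms on the right are finite, then*
$$
\varepsilon\mathsf J(\pi,\widehat\pi)=\varepsilon\mathsf J(\mu,\widehat\mu)+\varepsilon\mathsf J(\rho,\widehat\rho)+\int(\chi-\widehat\chi)\,\mathrm d(\widehat\mu-\mu)+\int u\,(\widehat\rho-\rho). \tag{7}
$$
*If in addition $\widehat\mu=\mu$, then*
$$
\mathsf{KL}(\pi,\widehat\pi)=\mathsf{KL}(\rho,\widehat\rho)+D/\varepsilon\qquad\text{and}\qquad D\le\int u\,(\widehat\rho-\rho). \tag{8}
$$

## 5 Proof of Theorem 1

**Step 1: the density estimate.** Let $\Omega$ be either domain and let $\rho\in\mathcal Q(\Omega)$. By Christ (1990, Theorem 11), there are $\delta\in(0,1)$ and nested partitions $\mathcal D_j$ of $\Omega$, up to null sets, whose cells have diameter $\lesssim\ell_j=\delta^j$ and volume $\gtrsim\ell_j^d$.

From some fixed level $j_0$ on, every $Q\in\mathcal D_j$ satisfies the hypotheses of Lemma 2 with $\ell=\ell_j$ and suitable balls $B_Q\subset B_Q^*$. This is clear away from the boundary. In a chart where $\Omega$ is a Lipschitz epigraph, place $B_Q$ at height $C\ell_j$ above $Q$. At each level the balls $B_Q^*$ have bounded overlap.

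Let $P_j$ be the orthogonal projection in $L_2(\Omega)$ onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cell of $\mathcal D_j$. By the Remez inequality, an orthonormal polynomial basis $(e_{Q,\alpha})$ on such a cell is bounded by $C\ell_j^{-d/2}$. Hence $P_j$ is bounded on $L_\infty$, and $|\rho-P_j\rho|\lesssim\ell_j^s$. Choose $j_1$ with $\ell_{j_1}\asymp h$ and put
$$
\widetilde\rho=\sum_{Q\in\mathcal D_{j_1}}\sum_\alpha\Big(\frac1n\sum_{i=1}^ne_{Q,\alpha}(Y_i)\Big)e_{Q,\alpha}.
$$
This function integrates to one. Let $\widehat\rho=\widetilde\rho$ if $1/(2A)\le\widetilde\rho\le2A$, and let $\widehat\rho$ be uniform otherwise.

Decompose the error as
$$
\sigma=\widetilde\rho-\rho=P_{j_0}\sigma+\sum_{j=j_0}^{j_1}\sigma_j,
$$
where $\sigma_j=(P_{j+1}-P_j)\sigma$ for $j<j_1$ and $\sigma_{j_1}=P_{j_1}\rho-\rho$. Each $\sigma_j$ has zero integral on every $Q\in\mathcal D_j$. Put $\theta_Q=\sup_Q|\sigma_j|$ and $\theta_0=\sup|P_{j_0}\sigma|$.

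For $j\le j_1$, the coefficients of $P_j\sigma$ are centered empirical means. Their variances are $\lesssim1/n$ and their summands are $\lesssim h^{-d/2}$. Together with the bias bound, this gives
$$
\mathbb E\,\theta_0^2\lesssim\frac1n,\qquad\mathbb E\,\theta_Q^2\lesssim\frac1{n\ell_j^d}. \tag{9}
$$
By Bernstein's inequality, all these coefficients are $\lesssim\sqrt{L/n}$ on an event $\mathcal E$ of probability at least $1-1/n$. On $\mathcal E$ we have $\sup|\sigma|=o(1)$, so $\widehat\rho=\widetilde\rho$, and
$$
\theta_Q\lesssim\sqrt L\,h^s\,(h/\ell_j)^{d/2}. \tag{10}
$$
Since $\rho$ and $\widehat\rho$ are bounded above and below, we also have $\mathbb E\,\mathsf J(\rho,\widehat\rho)\lesssim\mathbb E\int\sigma^2+1/n\lesssim h^{2s}$.

**Step 2: testing the error against a difference of potentials.** Fix a non-random exponential kernel $K$. We claim that there is a random variable $Z\ge0$ with $\mathbb EZ\lesssim h^{2s+2}$ such that, on $\mathcal E$, simultaneously for all exponential kernels $\widehat K$,
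$$
\int u\,(\widehat\rho-\rho)\le D/4+Z. \tag{11}
$$

The function $P_{j_0}\sigma$ has zero integral. The $L_1$ Poincaré inequality on $\Omega$ and Lemma 1 therefore give
$$
\int u\,P_{j_0}\sigma\le C\theta_0\sqrt D\le D/8+C'\theta_0^2.
$$

For the other terms, put $\lambda_j=c\,(h/\ell_j)^{1/2}$ with a small constant $c$. By (10), $\theta_Q\le\lambda_j$ on $\mathcal E$. When $\theta_Q>0$, apply Lemma 2 with $k=\lfloor\lambda_j/\theta_Q\rfloor$:
$$
\int_Qu\,\sigma_j\le\theta_Q\int_Q|u-u_{B_Q}|\lesssim\lambda_j\int_{\Omega\cap B_Q^*}G+\frac{\theta_Q^2\,\ell_j^2}{\lambda_j}\int_{B_Q^*}\Delta\psi .
$$
We have $\sum_j\lambda_j\lesssim c$ and $\rho\ge1/A$. By bounded overlap, the terms containing $G$ add up to at most $D/8$ if $c$ is small.

Let $Z$ be the sum of the remaining terms and $C'\theta_0^2$. Since $\psi$ is non-random, (2) and (9) yield
$$
\mathbb EZ\lesssim\frac1n+\sum_{j=j_0}^{j_1}\frac{\ell_j^{2-d}}n\Big(\frac{\ell_j}h\Big)^{1/2}\lesssim\frac{h^{2-d}}n=h^{2s+2}.
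$$
The finest level dominates the sum because $d\ge3$. This proves (11).

**Step 3: the upper bound in (5).** Let $\widehat\pi$ be the bridge between $\widehat\mu$ and $\widehat\rho$, and let $\widehat\varphi$ be its log-potential. The couplings $\widehat\pi$ and $\pi^{\widehat\varphi}$ have the same conditional law of $Y$ given $X$. Hence $\mathsf{KL}(\pi,\pi^{\widehat\varphi})\le\mathsf J(\pi,\widehat\pi)$.

Apply (11) to both integrals in (7), interchanging $x$ and $y$ for the first. In each case $D\le\varepsilon\mathsf J(\pi,\widehat\pi)<\infty$ by the chain rule. With probability at least $1-2/n$, we obtain
$$
\mathsf J(\pi,\widehat\pi)\le2\mathsf J(\mu,\widehat\mu)+2\mathsf J(\rho,\widehat\rho)+2(Z_0+Z_1)/\varepsilon,
$$
where $Z_0$ and $Z_1$ are the variables from Step 2 for the two samples. On the complementary event, (7) and the Lipschitz property of the potentials give $\mathsf J(\pi,\widehat\pi)\lesssim1+1/\varepsilon$. Thus
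$$
\mathbb E\,\mathsf J(\pi,\widehat\pi)\lesssim h^{2s}+h^{2s+2}/\varepsilon.
$$
For a known source, take $\widehat\mu=\mu$. The source terms in (7) then vanish, and only Assumption 1 is used.

**Step 4: the zero-noise limit.** Lemma 1, applied in the variable $x$, gives
$$
\mathbb E\,\|\nabla\chi-\nabla\widehat\chi\|_{L_1(\Omega_0)}^2\lesssim\varepsilon\,\mathbb E\,\mathsf J(\pi,\widehat\pi)\lesssim\varepsilon h^{2s}+h^{2s+2}.
$$
As $\varepsilon\to0$, the coupling $\pi$ converges weakly to the law of $(X,\mathsf M(X))$ (Carlier et al., 2017). Approximating $\mathsf M$ in $L_1(\mu)$ by continuous maps shows that $\mathbb E_\pi\|Y-\mathsf M(X)\|\to0$. Therefore $\nabla\chi=\mathbb E_\pi[Y\,|\,X=\cdot\,]$ converges to $\mathsf M$ in $L_1(\Omega_0)$.

In the same way, $\nabla\widehat\chi$ converges to the Brenier map $\widehat{\mathsf M}$ from $\widehat\mu$ to $\widehat\rho$. Fatou's lemma gives the upper bound in (6).

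**Step 5: lower bounds.** We use the classical family of hypotheses (Tsybakov, 2009, Chapter 2). Let $\rho_\circ$ be a density that is smooth and positive on a fixed closed cube. Place $\asymp h^{-d}$ disjoint subcubes of side $h$ in it. On each subcube put a rescaled copy of a fixed smooth, compactly supported, non-zero function with zero integral and height of order one.

The Varshamov–Gilbert lemma provides $\exp(c'h^{-d})$ sums $g_\omega$ of these bumps with $\int(g_\omega-g_{\omega'})^2\gtrsim1$ for $\omega\ne\omega'$. Set
$$
\rho_\omega=\rho_\circ+c\,h^sg_\omega . \tag{12}
$$
Then $n\,\mathsf{KL}(\rho_\omega,\rho_\circ)\lesssim c^2h^{-d}$. For small $c$, Fano's inequality shows that every test for $\omega$ errs with probability at least $1/2$ under some hypothesis.

The densities $\rho_\omega$ are separated by $\gtrsim h^s$ in Hellinger distance. Testing against $h(g_\omega-g_{\omega'})$ shows that they are separated by $\gtrsim h^{s+1}$ in $W_1$. So every estimate of $\rho$ has worst-case errors of at least these orders.

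Take $\rho_\circ$ uniform on $\Omega_1$ and fix $\mu\in\mathcal Q(\Omega_0)$. We may assume that $\widehat\varphi=-\infty$ outside $\Omega_1$, because this change does not increase the loss. Let $\rho'$ be the terminal density of $\pi^{\widehat\varphi}$. Its squared Hellinger distance to $\rho$ is at most $\mathsf{KL}(\pi,\pi^{\widehat\varphi})$. Lemma 1 in the variable $x$ gives
$$
W_1(\rho,\rho')\le\int W_1\big(\pi(\cdot\,|\,x),\pi^{\widehat\varphi}(\cdot\,|\,x)\big)\,\mu(\mathrm dx)\lesssim\sqrt{\varepsilon\,\mathsf{KL}(\pi,\pi^{\widehat\varphi})}.
$$
These two inequalities prove the lower bound in (5). The lower bound in (6) follows from $W_1(\rho,\widehat{\mathsf M}_\#\mu)\le\|\widehat{\mathsf M}-\mathsf M\|_{L_1(\mu)}$. $\square$

## 6 Proof of Theorem 2

**Step 1: the estimate.** Choose an integer $r\asymp\sqrt L$ such that the integral of $(1+\|y\|^2)e^{-a_+\|y\|^2}$ outside $[-r,r]^d$ is at most $1/n$. Choose a dyadic $\ell_0\asymp r^{-\beta}$, and call the dyadic cubes of side $\ell_0$ in $[-r,r]^d$ *blocks*. There are $\lessapprox1$ blocks. On each of them, every member of $\mathcal P$ varies by at most a constant factor.

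For each dyadic cube $Q\subset[-r,r]^d$ with side $\ell\in[h,\ell_0]$ and lower corner $y_Q$, consider the functions
$$
f(y)=\mathbf 1_Q(y)\big((y-y_Q)/\ell\big)^\alpha,\qquad|\alpha|\le s.
$$
There are at most $n$ of them in total. Let $\widehat\rho$ be a member of $\mathcal P$ that satisfies, for all these functions,
$$
\Big|\int f\widehat\rho-\frac1n\sum_{i=1}^nf(Y_i)\Big|<5\sqrt{\frac{\widehat\rho(Q)L}n}+\frac{5L}n .
$$
For measurability, take the first such member of a fixed countable $L_1$-dense subset. If there is none, take a fixed member of $\mathcal P$.

By Bernstein's inequality, $\rho$ itself satisfies these constraints with probability at least $1-1/n$. In all cases (8) gives $\mathsf{KL}(\pi,\widehat\pi)\lesssim1+1/\varepsilon$, so the complementary event is negligible for both claims. From now on we assume that $\rho$ satisfies the constraints. The case $\alpha=0$ gives $\widehat\rho(Q)\lesssim\rho(Q)+L/n$. Hence $\sigma=\widehat\rho-\rho$ obeys
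$$
\Big|\int f\sigma\Big|\lessapprox\sqrt{\rho(Q)/n}+1/n. \tag{13}
$$

**Step 2: local accuracy.** For a block $S$, put $\underline\rho_S=\inf_S\rho$ and $v_S=\underline\rho_S+1/n$. On $S$, the functions $\rho$ and $\widehat\rho$, and their derivatives up to order $s$, are $\lessapprox v_S$.

Let $\ell_S$ be the dyadic number in $[h,\ell_0]$ closest to $(nv_S)^{-1/(2s+d)}$. These two quantities agree up to logarithmic factors. In particular, $nv_S\ell_S^d\gtrapprox1$.

Let $P_\ell$ be the orthogonal projection onto piecewise polynomials of degree at most $s$ on dyadic cubes of side $\ell$. By (13) and Taylor's formula, for dyadic $\ell\in[\ell_S,\ell_0]$,
$$
\sup_S|P_\ell\sigma|\lessapprox\sqrt{\frac{v_S}{n\ell^d}},\qquad
\sup_S|\sigma-P_{\ell_S}\sigma|\lessapprox v_S\,\ell_S^s\lessapprox\sqrt{\frac{v_S}{n\ell_S^d}}. \tag{14}
$$
It follows that $\sigma^2\lessapprox v_Sh^{2s}$ on $S$.

Call a block *light* if $\underline\rho_S<1/n$. On light blocks $|\sigma|\lessapprox1/n$. Since $|\log(\widehat\rho/\rho)|\lesssim1+\|y\|^2$, the light blocks and the exterior of $[-r,r]^d$ contribute $\lessapprox1/n$ to $\mathsf J(\rho,\widehat\rho)$. On the other blocks, use
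$$
(a-a')\log(a/a')\le\big(1+|\log(a/a')|\big)\frac{(a-a')^2}{\max\{a,a'\}}.
$$
This gives $\mathsf J(\rho,\widehat\rho)\lessapprox h^{2s}$. By (8), it remains to bound $D\le\int u\sigma$.

**Step 3: transport inside the blocks.** Since $\int\sigma=0$, we may add a constant to $u$ so that $u_{S_0}=0$ for $S_0=[0,\ell_0]^d$. Then $|u(y)|\lesssim1+\|y\|$. The light blocks and the exterior again contribute $\lessapprox1/n$.

On any other block $S$, write $\sigma$ as the sum of $P_{\ell_0}\sigma$, the differences $(P_{\ell/2}-P_\ell)\sigma$ for $\ell_S<\ell\le\ell_0$, and $\sigma-P_{\ell_S}\sigma$. Each term except the first has zero integral on the cubes of its scale. Apply the $L_1$ Poincaré inequality on those cubes, and on $S$ itself for the first term. Then (14) and Lemma 1 give
$$
\Big|\int_S(u-u_S)\sigma\Big|\lessapprox\max_{\ell_S\le\ell\le\ell_0}\sqrt{\frac{v_S\,\ell^{2-d}}n}\int_S\|\nabla u\|\lessapprox\sqrt{\frac{v_S\,h^{2-d}}n}\sqrt{\frac D{\underline\rho_S}}\lesssim h^{s+1}\sqrt D .
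$$
Using (13) for $\int_S\sigma$, we arrive at
$$
D\lessapprox\frac1n+h^{s+1}\sqrt D+\max_S|u_S|\sqrt{\underline\rho_S/n}. \tag{15}
$$

**Step 4: transport between the blocks.** Fix a block $S$ and put $p=e^{-a_+\|y_S\|^2}$, so that $\underline\rho_S\lesssim p$. Join $S_0$ to $S$ by a chain of face-adjacent blocks that is monotone in each coordinate. Since $r\ell_0\lesssim1$, the lower envelope gives $\rho\gtrsim p^\kappa$ along this chain.

For adjacent blocks, $|u_{S'}-u_{S''}|\lessapprox\int_{S'\cup S''}\|\nabla u\|$. Lemma 1 and the Lipschitz bound on $u$ therefore imply $|u_S|\lessapprox\min\{1,\sqrt{D/p^\kappa}\}$. Hence
$$
|u_S|\sqrt{\underline\rho_S/n}\lessapprox\min\Big\{\sqrt{p/n},\ \sqrt{D\,p^{1-\kappa}/n}\Big\}\le n^{-\frac\kappa{2\kappa-1}}+\Big(D\,n^{-\frac\kappa{2\kappa-1}}\Big)^{1/2}.
$$
For the last inequality, use the first entry of the minimum if $p\le n^{-1/(2\kappa-1)}$ and the second otherwise. Substituting into (15) gives $D\lessapprox h^{2s+2}+n^{-\kappa/(2\kappa-1)}$. This proves the first claim.

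**Step 5: large noise.** Average Lemma 3 over $y\in S$ and $z\in S_0$. Since $\underline\rho_{S_0}\gtrsim\underline\rho_S$, we obtain
$$
u_S^2\,\underline\rho_S\lessapprox(1+\varepsilon)\,e^{C'r/\varepsilon}D.
$$
Now (15) gives $D\lessapprox h^{2s+2}+(1+\varepsilon)e^{C'r/\varepsilon}/n$. If $\varepsilon\sqrt L$ exceeds a large constant, then $e^{C'r/\varepsilon}\le h^{-d}$ and $1/\varepsilon\lessapprox1$. Hence $D/\varepsilon\lessapprox h^{2s}$, which proves the second claim. $\square$

## 7 Proof of Theorem 3

It suffices to obtain each of the three terms separately.

**Step 1: the first term.** Take the family (12) with $\rho_\circ\propto e^{-a_+\|y\|^2}$ and bumps in $[0,1]^d$. It lies in $\mathcal P$. Its Hellinger separation and the data-processing inequality give the lower bound $h^{2s}$ for every source. Up to logarithms, this also covers the second term unless $\varepsilon\le h^2/L^2$. We assume this inequality in Steps 2 and 3.

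**Step 2: a uniform source.** Let $\mathsf S$ be the coordinatewise increasing map that sends $\rho_\circ$ to the uniform law $\mu$ on $[-R/\sqrt d,R/\sqrt d]^d$. It is Lipschitz, it is the gradient of a convex function $\psi_*$, and it is a diffeomorphism onto the open cube. Let $K^\omega$ and $K^\circ$ be the kernels of $X$ given $Y$ for the bridges from $\mu$ to $\rho_\omega$ and $\rho_\circ$. Define
$$
\operatorname{dist}(K,\widehat K)=\int W_1(K_y,\widehat K_y)\,\rho_\circ(y)\,\mathrm dy .
$$
The sum of $(\sup_Q\rho_\circ)^2/\inf_Q\rho_\circ$ over the unit lattice cubes is finite. Lemma 1 and the Cauchy–Schwarz inequality therefore give
$$
\operatorname{dist}(K,\widehat K)^2\lesssim\int G\rho_\circ . \tag{16}
$$
Since $\rho_\omega\asymp\rho_\circ$, the second term follows from (4), (16) and Fano's inequality once we show that
$$
\operatorname{dist}(K^\omega,K^{\omega'})\gtrsim h^{s+1}\qquad(\omega\ne\omega'). \tag{17}
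$$

We need two preliminary bounds. First, for the pair $K^\circ,K^\omega$, inequality (8), the Poincaré inequality on the subcubes and Lemma 1 give $D\lesssim h^{s+1}\sqrt D$. By (16),
$$
\operatorname{dist}(K^\circ,K^\omega)\lesssim h^{s+1}. \tag{18}
$$

Second, let $Y',Y''\sim\rho_\circ$ be independent and put $V=\mathbb E\langle\mathsf S(Y'),Y'\rangle$. The pair $\big(\mathsf S(Y'),\sqrt{1-\varepsilon}\,Y'+\sqrt\varepsilon\,Y''\big)$ couples $\mu$ and $\rho_\circ$. Its mean inner product is $\sqrt{1-\varepsilon}\,V$ and its mutual information is $\frac d2\log(1/\varepsilon)$. By optimality, the bridge to $\rho_\circ$ has $V-\mathbb E\langle X,Y\rangle\lesssim\varepsilon\log(1/\varepsilon)$. The convex conjugate $\psi_*^*$ is strongly convex, so under this bridge
$$
\mathbb E\|X-\mathsf S(Y)\|^2\lesssim\mathbb E\big[\psi_*^*(X)+\psi_*(Y)-\langle X,Y\rangle\big]=V-\mathbb E\langle X,Y\rangle\lesssim h^2/L. \tag{19}
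$$

**Step 3: separation of the kernels.** Put $g=g_\omega-g_{\omega'}$ and $F=g\circ\mathsf S^{-1}$, extended by zero. The Lipschitz constant of $F$ is $\lesssim1/h$. Write $KF(y)=\int F\,\mathrm dK_y$. Both bridges have first marginal $\mu$, so
$$
\int(K^{\omega'}F-K^\omega F)\,\rho_{\omega'}=\int K^\omega F\,(\rho_\omega-\rho_{\omega'})=c\,h^s\int g\,K^\omega F .
$$
The left-hand side is $\lesssim\operatorname{dist}(K^\omega,K^{\omega'})/h$. By (18) and (19),
$$
\int_{[0,1]^d}|K^\omega F-g|\lesssim h^s+L^{-1/2}.
$$
Since $g$ is bounded and $\int g^2\gtrsim1$, the right-hand side is $\gtrsim h^s$. This proves (17).

**Step 4: a bottleneck in the tail.** For the third term we may assume that $\kappa>1$, since otherwise it is dominated by the second. We may also assume that $\varepsilon\sqrt L\le\eta$ for a small constant $\eta$. In the opposite case, the choice $C\ge1/\eta$ makes it smaller than the first term.

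Define $w$, $B$, $p$ and $t>0$ by
$$
w=L^{-1/2}+2\varepsilon L/R,\qquad B=L\,e^{w\sqrt L}=eL\,n^{2\varepsilon\sqrt L/R},\qquad p=e^{-a_+t^2}=n^{-\frac1{2\kappa-1}}B^{-C_1}.
$$
We first take $C_1$ large, and then $\eta$ so small that $B^{C_1}$ is at most a small power of $n$. Then $t\asymp\sqrt L$ and $w\le t/10$. Below, $B^{\mathcal O(1)}$ denotes a factor between $B^{-C'}$ and $B^{C'}$, with $C'$ independent of $C_1$. For $|y_1-t|\le5w$ we have $e^{-a_+y_1^2}=pB^{\mathcal O(1)}$.

Let $0\le\zeta\le1$ be smooth, equal to one on $[-2,2]$, and supported in $[-3,3]$. Consider the density
$$
\bar\rho(y)\propto\exp\Big\{-a_+\|y\|^2-(a_--a_+)\,y_1^2\,\zeta\Big(\frac{y_1-t}w\Big)\Big\}.
$$
Let $\tau$ be four times the mass of the slab $\{|y_1-t|\le2w\}$, so that $\tau=p^\kappa B^{\mathcal O(1)}$. The function $f(y)=\zeta(3(y_1-t-4w)/w)$ is supported beyond the slab, and $\int f\bar\rho=pB^{\mathcal O(1)}$. Put
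$$
\rho_\pm=\frac{(1\pm\lambda f)\,\bar\rho}{1\pm\tau},\qquad\lambda=\frac\tau{\int f\bar\rho}=p^{\kappa-1}B^{\mathcal O(1)}=o(1).
$$
On the supports of the cutoffs we have $1/w\le\sqrt L\lesssim\|y\|$. As $\beta\ge s+2$ and $A$ is large, both densities belong to $\mathcal P$. Their chi-squared divergences from $\bar\rho$ are
$$
\lesssim\lambda\tau=p^{2\kappa-1}B^{\mathcal O(1)}=o(1/n)
$$
when $C_1$ is large. Thus the laws of $n$ samples from $\rho_+$ and from $\rho_-$ are at total variation distance $o(1)$.

**Step 5: the two bridges disagree on the bottleneck.** Let $q=\bar\rho(y_1>t)=o(1)$, and take the source $\mu=(1-q)\delta_0+q\,\delta_{Re_1}$. The definition of $\tau$ gives
$$
\rho_+(y_1>t+2w)\ge q+\tau/2,\qquad\rho_-(y_1>t-2w)\le q-\tau/2 .
$$
The kernels of the two bridges have the form
$$
K^\pm_y(\{Re_1\})=\big(1+e^{-R(y_1-\vartheta_\pm)/\varepsilon}\big)^{-1},
$$
and these probabilities must average to $q$ under $\rho_\pm$. Since $e^{-Rw/\varepsilon}\le n^{-2}<\tau/4$, this forces $\vartheta_+>t+w$ and $\vartheta_-<t-w$.

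It follows that $\|\nabla\psi_+-\nabla\psi_-\|\ge R/2$ on the cube $Q=[t-w/2,t+w/2]\times[0,w]^{d-1}$. By Le Cam's two-point argument, under one of the hypotheses the kernel of $\pi^{\widehat\varphi}$ has $\int_Q\|\nabla u\|\ge Rw^d/4$ with probability at least $1/3$. On this event Lemma 1 gives $\int_QG\gtrsim w^{d+1}$. Also, $\inf_Q\rho_\pm=p^\kappa B^{\mathcal O(1)}$. By (4),
$$
\varepsilon\,\mathsf{KL}(\pi,\pi^{\widehat\varphi})\gtrsim w^{d+1}p^\kappa B^{-C'}\gtrapprox n^{-\frac\kappa{2\kappa-1}-C\varepsilon\sqrt L}.
$$
This is the third term. $\square$

## Appendix A: Properties of exponential kernels

The Donsker–Varadhan inequality with the test function $x\mapsto\langle x,z-y\rangle/\varepsilon$ gives
$$
\langle\nabla\psi(y),z-y\rangle-\widehat\psi(z)+\widehat\psi(y)\le G(y)\qquad\text{for all }y,z\in\mathbb R^d. \tag{20}
$$
The noise level does not appear in (20). This is the source of the uniformity in $\varepsilon$.

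### A.1 Proof of Lemma 1

The first inequality holds because $\nabla u(y)$ is the difference of the means of $K_y$ and $\widehat K_y$.

For the second, take $z=y\pm ae_i$ in (20), where $a>0$. By convexity of $\widehat\psi$,
$$
a\,|\partial_iu(y)|\le G(y)+\widehat\psi(y+ae_i)+\widehat\psi(y-ae_i)-2\widehat\psi(y).
$$
The second difference is non-negative. Its integral over a line parallel to $e_i$ is $a^2$ times the total increment of $\partial_i\widehat\psi$ along that line, so it is at most $2Ra^2$. Thus
$$
\int_E|\partial_iu|\le a^{-1}\int_EG+2Ra\,\ell^{d-1}.
$$
Optimizing over $a$ and summing over $i$, we get
$$
\int_E\|\nabla u\|\lesssim\Big(\ell^{d-1}\int_EG\Big)^{1/2}. \tag{21}
$$

Now fix $y$, and let $F$ be 1-Lipschitz with $F(\nabla\psi(y))=0$. Then
$$
\int F^2\,\mathrm d(K_y+\widehat K_y)\le\varepsilon\Delta\psi(y)+\varepsilon\Delta\widehat\psi(y)+\|\nabla u(y)\|^2.
$$
The squared Hellinger distance $H^2=\int\big(\sqrt{\mathrm dK_y}-\sqrt{\mathrm d\widehat K_y}\,\big)^2$ is at most $\min\{2,G(y)/\varepsilon\}$. By the Cauchy–Schwarz inequality,
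$$
\int F\,\mathrm d(K_y-\widehat K_y)\le H\Big(2\int F^2\,\mathrm d(K_y+\widehat K_y)\Big)^{1/2}\le\sqrt{2G\,(\Delta\psi+\Delta\widehat\psi)}+2\|\nabla u\|.
$$
Take the supremum over $F$ and integrate over $E$. The claim follows from the Cauchy–Schwarz inequality, (2) and (21). $\square$

### A.2 Proof of Lemma 2

By (20) and the convexity of $\psi$,
$$
u(z)-u(y)\le G(y)+\langle\nabla\psi(z)-\nabla\psi(y),z-y\rangle .
$$
Apply this, in either direction, to the consecutive points $y_i=y+\frac ik(z-y)$. The gradient terms telescope, and we obtain
$$
|u(z)-u(y)|\le\sum_{i=0}^kG(y_i)+\frac1k\,\langle\nabla\psi(z)-\nabla\psi(y),z-y\rangle .
$$
Average over independent uniform points $y\in Q$ and $z\in B$. Each $y_i$ lies in $\Omega\cap B^*$. It has density $\lesssim\ell^{-d}$, because one of $y$ and $z$ enters it with weight at least $1/2$.

By the Poincaré inequality for $\nabla\psi$ on $B^*$ and the bound $\|\nabla^2\psi\|\le\Delta\psi$, the inner product has mean $\lesssim\ell^{2-d}\int_{B^*}\Delta\psi$. Multiplying by the volume of $Q$ completes the proof. $\square$

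### A.3 Proof of Lemma 3

Let $f=\log(\mathrm d\widehat m/\mathrm dm)$, and let $\Psi(t)=e^t-1-t$, which satisfies $\Psi(t)\ge t^2/(2+|t|)$. Since $\log(\mathrm d\widehat K_y/\mathrm dK_y)=f+u(y)/\varepsilon$, we have
$$
G(y)=\varepsilon\int\Psi\big(f+u(y)/\varepsilon\big)\,\mathrm dK_y.
$$
Put $a=|u(y)-u(z)|/\varepsilon$. For every $x$, one of the numbers $f(x)+u(y)/\varepsilon$ and $f(x)+u(z)/\varepsilon$ has absolute value at least $a/2$. Moreover, $K_z\ge e^{-2R\|y-z\|/\varepsilon}K_y$, because $\psi$ is $R$-Lipschitz. Therefore
$$
G(y)+G(z)\ge\varepsilon\,e^{-2R\|y-z\|/\varepsilon}\,\frac{a^2}{8+2a}.
$$
It remains to use $\varepsilon a\le2R\|y-z\|$. $\square$

### A.4 Proof of Lemma 4

This is a standard computation. By (3),
$$
\log\frac{\mathrm d\widehat\pi}{\mathrm d\pi}=\log\frac{\mathrm d\widehat\mu}{\mathrm d\mu}+\log\frac{\widehat\rho}{\rho}+\frac{\chi-\widehat\chi}\varepsilon+\frac u\varepsilon .
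$$
Integrating against $\widehat\pi-\pi$ gives (7). The identity in (8) is the chain rule, conditioning on $Y$. For the inequality, substitute this identity into (7) with $\widehat\mu=\mu$, and use $\mathsf{KL}(\widehat\pi,\pi)\ge\mathsf{KL}(\widehat\rho,\rho)$. $\square$
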